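# A SHORT PROOF OF THE JOINT S&P 500/VIX ARBITRAGE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guyon showed that, in a two-maturity market with full S&P 500 (SPX) and VIX smiles, absence of joint arbitrage is equivalent to the existence of a jointly calibrating model, and also to a convex order condition in dimension two. He deduced this from a superreplication duality. We give a short, self-contained proof of both theorems in their original setting: the SPX, the log-contracts and the VIX squared have finite prices, deltas are bounded, and the payoff is upper semicontinuous and at most a constant times these instruments and cash in absolute value. The model is built one scenario at a time, by turning the current calibration errors into a portfolio and adding a scenario in which that portfolio does badly. Expanding a square gives calibration and optimality together, and one weak limit completes the proof. We use no separation or minimax theorem, no Kantorovich duality, and not Strassen's theorem.

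## 1. Introduction

Options on the SPX and options on the VIX are written on the same risk, since the VIX squared is the price of a 30-day log-contract on the SPX. Each market may therefore be free of arbitrage while the two together are not. Following work of De Marco and Henry-Labordère [9] and of Guyon, Menegaux and Nutz [13], Guyon [11] characterized when this happens. Given the SPX smiles at two dates 30 days apart and the VIX smile at the first date, there is no joint arbitrage if and only if some martingale model fits the three smiles and respects the definition of the VIX [11, Theorem 6]. This result rests on a duality theorem for dispersion-constrained martingale optimal transport [11, Theorem 3].[^1]

For the proof of the duality, [11] refers to the method of Beiglböck, Henry-Labordère and Penkner [5]. That method combines multi-marginal Kantorovich duality, the compactness of the set of transport plans, a minimax theorem, and an approximation of semicontinuous payoffs by continuous ones. The convex order criterion then calls on Strassen's theorem [15] in dimension two.

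Other routes to such results are known. Zaev [17] treats general linear constraints and continuous payoffs, again through Kantorovich duality and minimax. Acciaio, Beiglböck, Penkner and Schachermayer [2] use the Hahn–Banach theorem in a weighted space, the Stone–Čech compactification, and an option of superlinear growth. Cheridito, Kupper and Tangpi [8] use representation theorems for increasing convex functionals. Both [2] and [8] need a further step for semicontinuous payoffs. The argument closest to ours in structure is that of Acciaio, Beiglböck, Kolosov and Pammer [1, Proposition 3.3]. For a market of bounded European and American options, it produces a calibrated supermartingale model by finite-dimensional separation and weak compactness.

In this article we prove Guyon's two theorems by a direct construction. Its core is the elementary inequality (3.5), which bounds the calibration error of a finitely supported measure and, at the same time, bounds from below the value that this measure gives to the payoff. These measures price one coercive payoff exactly. As a result, the passage to the limit needs no superlinear weight, no truncation and no approximation of the payoff. Beyond basic measure theory and Jensen's inequality, we use only Prokhorov's theorem and the portmanteau theorem.

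Several ingredients are borrowed. The recursion is of the kind found in Novikoff's analysis of the perceptron [14], Blackwell's approachability theorem [7] and Welling's herding [16]. Freund and Schapire [10] proved the finite minimax theorem by a learning recursion. Division by a growth weight appears in [2], and the relaxation of transport constraints to finitely many moments in [3]. Reading a convex function off a dual solution is a familiar step in proofs of Strassen's theorem; see, e.g., [4]. Our contribution is the resulting proof, in which one weighted recursion replaces all the duality theorems above.

Section 2 fixes the notation. Section 3 proves the duality, Section 4 derives the characterization of joint arbitrage, and Section 5 concludes.

[^1]: Theorem numbers and comparisons refer to the preprint [11]. A later treatment appeared in [12], whose proofs we have not examined.

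## 2. Setting and notation

We work in the setting of [11], with zero rates and dividends. Let $S_1$ and $V$ be the SPX and the VIX at a date $T_1$, and let $S_2$ be the SPX at $T_2=T_1+\tau$, where $\tau$ is 30 days. They are the coordinates on
$$\Omega:=\mathbb R_{>0}\times\mathbb R_{\ge0}\times\mathbb R_{>0},$$
whose points $x=(s_1,v,s_2)$ we call *scenarios*. The market smiles are probability measures $\mu_1,\mu_2$ on $\mathbb R_{>0}$ and $\mu_V$ on $\mathbb R_{\ge 0}$. We write $\pi(h):=\int h\,d\pi$ and $L(s):=-\frac2\tau\ln s$. The following is in force throughout.

**Assumption 1.** *The function $s+|\ln s|$ is integrable under $\mu_1$ and $\mu_2$, and $v^2$ is integrable under $\mu_V$.*

The other standing hypotheses of [11] (equal means, convex order of $\mu_1$ and $\mu_2$, and a consistent price for $V^2$) will not be needed. Define
$$w:=1+S_1+S_2+|L(S_1)|+|L(S_2)|+V^2 .$$
This function is continuous, $w\ge1$, and the sets $\{w\le R\}$ are compact in $\Omega$. Since $w$ is a sum of functions of one coordinate each, it has the same finite integral under every probability measure with marginals $\mu_1,\mu_V,\mu_2$. We denote this integral by $m$.

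As in [11], we set
$$M_1:=(S_1,\,L(S_1)+V^2),\qquad M_2:=(S_2,\,L(S_2)).$$
The two components of $M_2-M_1=(S_2-S_1,\ L(S_2/S_1)-V^2)$ are the gains from buying, at $T_1$, the SPX and the forward-starting log-contract. Each is at most $w$ in absolute value.

We use two textbook facts about finite measures on $\Omega$ [6].

- *Prokhorov's theorem.* A tight sequence with bounded total mass has a weakly convergent subsequence.
- *The portmanteau theorem.* If $\pi_n\to\mu$ weakly and $h\geq 0$ is lower semicontinuous, then $\mu(h)\le\liminf_n\pi_n(h)$.

Finally, let $p_K(y):=(K-y)_+$. *Puts determine measures*, in the following sense: a finite signed measure on $\mathbb R_{\ge0}^d$ vanishes if it integrates $p_{K_1}(y_1)\cdots p_{K_d}(y_d)$ to zero for all positive rational strikes. Indeed, by Fubini's theorem this integral equals the integral of the distribution function over $[0,K_1]\times\dots\times[0,K_d]$. By continuity it vanishes for all strikes, so the distribution function, being right-continuous, is zero.

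## 3. Duality

### 3.1. The primal problem

A *portfolio* consists of real-valued Borel functions $u_1,u_V,u_2$, integrable under $\mu_1,\mu_V,\mu_2$ respectively, and a bounded Borel function $\Delta=(\Delta_S,\Delta_L):\mathbb R_{>0}\times\mathbb R_{\ge0}\to\mathbb R^2$. Its *payoff* is
$$u_1(S_1)+u_V(V)+u_2(S_2)+\Delta(S_1,V)\cdot(M_2-M_1),\tag{3.1}$$
and its *price* is $\mu_1(u_1)+\mu_V(u_V)+\mu_2(u_2)$. Portfolios form a vector space containing cash, and $w$ is the payoff of a portfolio of price $m$.

A portfolio *superreplicates* $f:\Omega\to\mathbb R$ if its payoff is at least $f$ in every scenario. We denote by $P_f$ the infimum of the prices of such portfolios.

### 3.2. The dual problem

**Definition 2.** *The set $\mathcal P=\mathcal P(\mu_1,\mu_V,\mu_2)$ of jointly calibrating models consists of the probability measures $\mu$ on $\Omega$ that have marginals $\mu_1,\mu_V,\mu_2$ and satisfy*
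$$\mathbb E^\mu[S_2\,|\,S_1,V]=S_1,\qquad \mathbb E^\mu[L(S_2/S_1)\,|\,S_1,V]=V^2.\tag{3.2}$$

Equivalently, (3.2) says that $\mathbb E^\mu[M_2\,|\,S_1,V]=M_1$. Let $D_f:=\sup_{\mu\in\mathcal P}\mu(f)$, with $\sup\emptyset=-\infty$.

**Theorem 3** (Guyon [11, Theorem 3]). *Under Assumption 1, let $f:\Omega\to\mathbb R$ be upper semicontinuous with $|f|\le Cw$ for some constant $C$. Then $P_f=D_f$. This value is $-\infty$ if and only if $\mathcal P$ is empty. Otherwise some $\mu\in\mathcal P$ attains the supremum $D_f$.*

*Proof.* Under any $\mu\in\mathcal P$, the function $f$ is integrable and the expected payoff of a portfolio equals its price. Hence $D_f\le P_f\le Cm$. If $P_f=-\infty$, then $\mathcal P$ is empty and we are done. Otherwise, subtracting a constant from $f$ and enlarging $C$, we may assume that $P_f=0$. It remains to find $\mu\in\mathcal P$ with $\mu(f)\ge0$.

*Step 1: Test payoffs.* For positive rational $K,K'$, consider
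$$
\begin{gathered}
w-m,\qquad p_K(S_1)-\mu_1(p_K),\qquad p_K(V)-\mu_V(p_K),\qquad p_K(S_2)-\mu_2(p_K),\\
p_K(S_1)\,p_{K'}(V)\,(S_2-S_1),\qquad p_K(S_1)\,p_{K'}(V)\,\big(L(S_2/S_1)-V^2\big).
\end{gathered}\tag{3.3}
$$
Each is the payoff of a portfolio of price zero, is continuous, and is bounded in absolute value by a multiple of $w$. List them as $g_1,g_2,\dots$, rescaled by positive constants so that $\sum_k g_k^2\le w^2$.

*Step 2: Choosing scenarios.* Fix $n\ge1$ and put $G:=(g_1,\dots,g_n)$. Start from $e_0:=0\in\mathbb R^n$. For $j=1,\dots,n$, choose $x_j\in\Omega$ and define $e_j$ so that
$$e_{j-1}\cdot G(x_j)\le\sqrt n\,f(x_j)+1,\qquad e_j:=e_{j-1}+\frac{G(x_j)}{w(x_j)}.\tag{3.4}$$
Such a scenario exists: otherwise $(e_{j-1}\cdot G-1)/\sqrt n$ would superreplicate $f$ at a negative price. Since $w\ge1$ and $|G|\le w$ in Euclidean norm, expanding the square gives
$$|e_j|^2\le|e_{j-1}|^2+2\sqrt n\,\frac{f(x_j)}{w(x_j)}+3 .$$
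Now define
$$\pi_n:=\frac mn\sum_{j=1}^n\frac{\delta_{x_j}}{w(x_j)},$$
so that $\pi_n(w)=m$ and $\pi_n(G)=\frac mn e_n$. Summing over $j$ and multiplying by $m^2/n^2$, we obtain
$$\boxed{\ \sum_{k=1}^n\pi_n(g_k)^2\le\frac{2m}{\sqrt n}\,\pi_n(f)+\frac{3m^2}{n}.\ }\tag{3.5}$$
As $\pi_n(f)\le Cm$, this shows that $\pi_n(g_k)\to0$ for every $k$. As the left side is nonnegative, it also shows that $\liminf_n\pi_n(f)\ge0$.

*Step 3: Passing to the limit.* The test $w-m$ gives $\pi_n(\Omega)\to1$, and $\pi_n(w>R)\le m/R$ gives tightness. So, along a subsequence, $\pi_n$ converges weakly to a probability measure $\mu$. The three families of put tests in the first line of (3.3) are bounded and continuous, so $\mu$ integrates them to zero. Since puts determine measures, $\mu$ has marginals $\mu_1,\mu_V,\mu_2$. In particular,
$$\mu(w)=m=\pi_n(w).$$
Let $h$ be upper semicontinuous with $|h|\le cw$ for some constant $c$. Applying the portmanteau theorem to $cw-h\ge0$ and canceling $cm$, we get, along the subsequence,
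$$\mu(h)\ge\limsup_n\pi_n(h).$$
Taking $h=f$ gives $\mu(f)\ge0$. Taking $h=\pm g_k$ gives $\mu(g_k)=0$ for all $k$.

Finally, let $Z$ be either component of $M_2-M_1$. By the second line of (3.3), the finite signed measure $A\mapsto\mathbb E^\mu[Z\,1_A(S_1,V)]$ integrates all products of puts with rational strikes to zero, so it vanishes. This is (3.2), and therefore $\mu\in\mathcal P$. ∎

**Remark 4.** The proof uses only cash and finite combinations of the payoffs (3.3), so it applies verbatim when $P_f$ is defined with these portfolios alone. It is thus enough to use continuous deltas, cash, finitely many puts, and one position in $w$. Some instrument with logarithmic growth must be added to the list in [11, Remark 4]. For example, no portfolio whose static part consists of cash, forwards and finitely many calls superreplicates $f=L(S_1)$, as one sees by taking $v=0$ and $s_2=s_1\downarrow0$.

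## 4. Joint SPX/VIX arbitrage

**Definition 5.** *An $(S_1,S_2,V)$-arbitrage is a portfolio whose price is negative and whose payoff is nonnegative in every scenario.*

**Theorem 6** (Guyon [11, Theorem 6]). *Under Assumption 1, the three statements below are equivalent.*

(i) *There is no $(S_1,S_2,V)$-arbitrage.*

(ii) *The set $\mathcal P(\mu_1,\mu_V,\mu_2)$ is nonempty.*

(iii) *For some coupling $\nu$ of $\mu_1$ and $\mu_V$, every convex function $\varphi:\mathbb R_{>0}\times\mathbb R\to\mathbb R$ satisfies*
$$\mathbb E^\nu\big[\varphi(S_1,L(S_1)+V^2)\big]\le\mathbb E^{\mu_2}\big[\varphi(S_2,L(S_2))\big].$$

Both expectations are well defined in $(-\infty,+\infty]$, because $\varphi$ has an affine minorant.

*Proof.* (i) ⇒ (ii). Statement (i) means that $P_0=0$. Apply Theorem 3 with $f=0$.

(ii) ⇒ (iii). Take $\mu\in\mathcal P$ and let $\nu$ be the law of $(S_1,V)$ under $\mu$. Since $\mathbb E^\mu[M_2\,|\,S_1,V]=M_1$, the claim is the conditional Jensen inequality.

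(iii) ⇒ (i). Consider a portfolio whose payoff (3.1) is nonnegative, and define on $\mathbb R^2$
$$\varphi(y):=\sup_{s_1>0,\ v\ge0}\Big\{-u_1(s_1)-u_V(v)-\Delta(s_1,v)\cdot\big(y-M_1(s_1,v)\big)\Big\}.$$
Then, in every scenario,
$$-u_1(S_1)-u_V(V)\le\varphi(M_1),\qquad \varphi(M_2)\le u_2(S_2).$$
The first inequality holds by the definition of $\varphi$, and the second because the payoff is nonnegative. In particular, $\varphi$ is finite at some point. As a supremum of affine functions with uniformly bounded slopes, it is then finite, convex and Lipschitz on $\mathbb R^2$. By (iii),
$$-\mu_1(u_1)-\mu_V(u_V)\le\mathbb E^\nu[\varphi(M_1)]\le\mathbb E^{\mu_2}[\varphi(M_2)]\le\mu_2(u_2).$$
The price of the portfolio is therefore nonnegative. ∎

**Remark 7.** With $f=0$, the recursion (3.4) produces either a model or an arbitrage, however the scenarios are chosen. If a run stops because no admissible $x_j$ exists, then $e_{j-1}\cdot G-1$ is a positive payoff of price $-1$, hence an arbitrage. A completed run has squared calibration error at most $3m^2/n$ by (3.5). If runs are completed for infinitely many $n$, Step 3 extracts from them an element of $\mathcal P$. Consequently, no run stops in an arbitrage-free market, whereas in a market with arbitrage every run with $n$ large enough stops. Each step requires a search over $\Omega$, and we make no claim about numerical efficiency.

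## 5. Conclusion

We have reproved the duality theorem and the characterization of joint SPX/VIX arbitrage of [11] under Assumption 1 alone. The existence of a calibrated model, the absence of a duality gap and the attainment of the dual value all follow from inequality (3.5) and one weak limit. The convex order criterion then follows from Jensen's inequality and one supremum of affine functions. The entropic calibration algorithm and the numerical results of [11] are separate from these theorems and are not addressed here.

## References

[1] Acciaio, B., Beiglböck, M., Kolosov, E., Pammer, G.: *Model-free fundamental theorems with European and American options*, preprint arXiv:2612.43699.

[2] Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W.: *A model-free version of the fundamental theorem of asset pricing and the super-replication theorem*, Math. Finance, 26(2):233–251, 2016.

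[3] Alfonsi, A., Coyaud, R., Ehrlacher, V., Lombardi, D.: *Approximation of optimal transport problems with marginal moments constraints*, preprint arXiv:1905.05663, 2019.

[4] Armbruster, B.: *A short proof of Strassen's theorem using convex analysis*, preprint arXiv:1603.00137, 2016.

[5] Beiglböck, M., Henry-Labordère, P., Penkner, F.: *Model-independent bounds for option prices: A mass transport approach*, Finance Stoch., 17(3):477–501, 2013.

[6] Billingsley, P.: *Convergence of Probability Measures*, 2nd ed., Wiley, 1999.

[7] Blackwell, D.: *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6(1):1–8, 1956.

[8] Cheridito, P., Kupper, M., Tangpi, L.: *Duality formulas for robust pricing and hedging in discrete time*, SIAM J. Finan. Math., 8(1):738–765, 2017.

[9] De Marco, S., Henry-Labordère, P.: *Linking vanillas and VIX options: A constrained martingale optimal transport problem*, SIAM J. Finan. Math., 6:1171–1194, 2015.

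[10] Freund, Y., Schapire, R.: *Adaptive game playing using multiplicative weights*, Games Econom. Behav., 29:79–103, 1999.

[11] Guyon, J.: *The joint S&P 500/VIX smile calibration puzzle solved*, preprint; short version in Risk, 2020.

[12] Guyon, J.: *Dispersion-constrained martingale Schrödinger problems and the exact joint S&P 500/VIX smile calibration puzzle*, Finance Stoch., 28(1):27–79, 2024.

[13] Guyon, J., Menegaux, R., Nutz, M.: *Bounds for VIX futures given S&P 500 smiles*, Finance Stoch., 21(3):593–630, 2017.

[14] Novikoff, A.: *On convergence proofs on perceptrons*, Proc. Sympos. Math. Theory of Automata, 615–622, 1962.

[15] Strassen, V.: *The existence of probability measures with given marginals*, Ann. Math. Statist., 36:423–439, 1965.

[16] Welling, M.: *Herding dynamical weights to learn*, Proc. 26th International Conference on Machine Learning, 1121–1128, 2009.

[17] Zaev, D.: *On the Monge–Kantorovich problem with additional linear constraints*, Math. Notes, 98:725–741, 2015.
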